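\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{babel}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Unanimous Waste: An Impossibility Theorem\\ for Committees That Can Wait}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee learns about a project from public signals and can adopt it only by unanimous ratification. Can its rules ensure that a cost overrun, which everyone pays for and which buys nothing, never helps? I consider all finite procedures without side payments that ignore the units of utility and respect common interests, and allow arbitrary benefits and finite signal processes. An overrun raises the approval probability of some project unless the procedure amounts to a single vote on a date fixed in advance or drawn by lot. For some project it makes every faction strictly better off ex ante, unless one faction dictates the timing of approval. The supremum of the factors by which it can multiply everyone's payoff is exactly $1/\gamma$, where $\gamma$ is the largest share of its ideal payoff that any faction is guaranteed. Under repeated voting on two or more dates this factor is unbounded, whatever the deadline. For projects whose total surplus is certain to be non-negative, letting any faction force a final vote removes both effects.
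\end{abstract}
\newpage

\section{Introduction}

A group can gain by making its own project more expensive. Suppose that two cities must both consent to a canal. One of them will obtain a port worth $1$, and the other will obtain nothing. A first survey names one city, each with equal chance, as the favourite, with probability $2/3$ of getting the port. The cities can approve the canal then, or wait for a second and last survey. With probability $5/9$ that survey confirms the favourite, and otherwise it lowers the favourite's chance to $1/4$.

If the canal costs each city $1/5$, the underdog holds out: it expects $6/45$ from approving at once and $11/45$ from waiting. The canal is built only if the second survey goes its way, which happens with probability $4/9$. Before the first survey, each city therefore expects $2/15$. Now raise the cost to $3/10$. Whatever the second survey says, one city will refuse to pay, so there is nothing to wait for. The canal is built for sure, and each city expects $3/15$. At the drafting stage, both cities would vote to throw away a third of the surplus.

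The example contains two reversals. The worse project is approved more often, an effect that \citet{ginzburg2024} discovered in a model with two factions, repeated voting, and Poisson news. In addition, everybody prefers the worse project, which gives the committee a reason to put it on the agenda. Both look like defects of a particular procedure, which a deadline or some more elaborate rule might repair. This paper determines exactly which procedures are free of them.

In the model, any number of factions observe public signals over finitely many dates. Benefits and signals are unrestricted. A procedure is any finite arrangement of motions, votes, moves by a chair, lotteries and adjournments, in which adoption requires unanimous ratification. There are no side payments, and the rules cannot refer to the content of the signals. Procedural decisions have to satisfy only two conditions. They do not depend on the units in which a faction's utility is measured, and when all factions agree on the best options, one of those options is chosen.

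There are three main findings. The first is that any real discretion over timing allows a worse project to pass more often. The only immune procedures are those that amount to a single vote, on a date that is fixed or drawn by lot. For procedures without lotteries the dichotomy is extreme. As soon as there are two dates on which approval is possible, some project almost never passes at its true cost, and passes for sure after an overrun.

The second, which is the central result, characterises what an overrun can do to payoffs. A faction's \emph{ideal payoff} is what it would get if it controlled the whole procedure, subject to adopting the project only when everyone expects to gain from it. Its \emph{guarantee} is the share of the ideal payoff that it obtains in the worst case. A faction's payoff without the overrun is always at least its guarantee times its payoff with the overrun. I show that, boundary cases aside, \emph{there is no other restriction}: all payoffs that satisfy these inequalities occur for some project. Hence a procedure rules out unanimous support for waste if and only if one fixed faction always gets its ideal payoff, that is, dictates the timing.

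The third finding is that a simple rule works on a narrower class of projects. If it is certain that the project does not destroy value in the aggregate, then allowing any faction to force a final vote leads to approval at the first moment when everyone expects to gain. Neither reversal can then occur, for any signal process.

These results bear on several familiar institutions.

\paragraph{Deadlines.}

A deadline is often optimal in Ginzburg's model, where it can be tailored to the news process. As a standing rule it gives no protection. Under repeated voting with any deadline that leaves two or more dates, every guarantee is zero, so an overrun can multiply all payoffs by an arbitrarily large factor.

\paragraph{Chairs.}

A permanent chair who decides when the final vote is held never gains from waste, so waste never has unanimous support. Sharing this power has a price. With $n$ factions and at least $n$ dates, a chair drawn by lot limits the common gain from waste to a factor of $n$. No procedure that keeps every date fully available and gives the factions equal guarantees does better.

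\paragraph{Cost overruns.}

The waste that a committee welcomes need not be small. Take $n$ patient factions who vote repeatedly on a project that will benefit exactly one of them. For a suitable signal process, all of them strictly prefer to waste any given share of the surplus below $n/(n+1)$, and this threshold is exact.

\subsection{Related literature.}

The starting point is \citet{ginzburg2024}, to whom the approval reversal and the mechanism in the opening example are due: a higher cost removes future opportunities for agreement, and so discourages holding out. In his model the faction that determines the approval time can only lose from a higher cost, and the analysis relies on a monotone belief. Here the procedure and the signal process are both arbitrary, and the main question is whether everyone can gain. That information can destroy gains from agreement goes back to \citet{hirshleifer1971}. Its role in voting is studied by \citet{fernandez1991} and \citet{ginzburg2019}.

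The closest precedent for the payoff result is \citet{austensmith2019}. They show that legislators with vetoes may agree on an inefficient instrument because it is easier to repeal, and may benefit from its availability. In this paper adoption is irreversible, and waste works by changing when it happens. More importantly, I characterise the procedures under which such gains can occur, and find their exact size. Gains from destroying resources or options are also known in other settings \citep{braess1968,aumann1974}.

A large literature studies how committees learn under given voting rules. \citet{strulovici2010} shows that sharing control over future decisions distorts experimentation. \citet{messner2012} and \citet{chan2018} compare majority requirements when a decision can be postponed. \citet{anesi2023} and \citet{zhou2023} allow general decisive coalitions and find Pareto inefficient outcomes. Inefficiency means that some other contingent plan would be better for everyone. The conclusion here is stronger: everyone is made better off, in equilibrium and under the same procedure, by subtracting a constant from all payoffs of the project.

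Finally, the form of the main result follows \citet{arrow1951}, and its invariance condition is a version of the cardinal non-comparability of \citet{sen1970}. \citet{jackson2015} obtain dictatorship in a dynamic setting from time consistency with heterogeneous discounting. Here all factions discount alike. The chair drawn by lot is a random dictatorship \citep{gibbard1977} applied to timing.

\section{Model\label{sec:model}}

There are $n\geq2$ factions and dates $t=1,\dots,T$. The common discount factor is $\delta\in(0,1]$.

\paragraph{Projects.}

At the start of each date, including the first, the factions observe a public signal with finitely many values. A \emph{history} $h$ of date $t$ is a list of the first $t$ signals that has positive probability $\mu(h)$. For $t<T$, its successors $h'$ have conditional probabilities $\mu(h'|h)$. If adopted, the project gives faction $i$ a random benefit $b_i\geq0$ and costs every faction $c>0$. Approval at a history $h$ of date $t$ is thus worth $\delta^{t-1}u_i(h)$, where $u_i(h)=\mathrm{E}[b_i|h]-c$. A project that is never approved is worth zero. The vector $u(h)$ satisfies
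\begin{equation}
u(h)=\sum_{h'}\mu(h'|h)\,u(h')\label{eq:martingale}
\end{equation}
at all histories before date $T$. Conversely, every $u$ that satisfies (\ref{eq:martingale}) arises from some non-negative benefits and a large enough cost. A \emph{project} is therefore any signal process together with any such $u$. A history is \emph{consensual} if $u_i(h)>0$ for all $i$.

Fix an \emph{overrun} $\eps>0$, which can be of any size. The \emph{cheap version} of a project has cost $c$. The \emph{wasteful version} has cost $c+\eps$, with the same benefits and signals.

\paragraph{Procedures.}

A \emph{procedure} is a finite rooted tree of \emph{positions}. Each position has a date, the root has date $1$, and there are five kinds of position.
\begin{itemize}
\item At a \emph{ballot}, the project is approved if all factions vote for it. Otherwise play moves to the position's single successor.
\item At a \emph{choice}, the committee selects one of several successors, as described below.
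\item At a \emph{lottery}, a successor is drawn with fixed positive probabilities.
\item At an \emph{adjournment}, the next signal arrives and play moves to a single successor, which has the next date. Only adjournments change the date.
\item At an \emph{end}, the project is dropped.
\end{itemize}
The procedure contains at least one ballot. It is the same for all projects, both versions, and all signals. Since it is a tree, later rules may depend on all earlier procedural decisions.

Each choice position has its own \emph{rule}. The rule takes every faction's continuation payoff from every successor, and returns a probability distribution over the successors. It must satisfy two conditions.
\begin{description}
\item[Scale invariance.] Multiplying one faction's continuation payoffs by a positive constant does not change the distribution.
\item[Agreement.] If all factions have the same set of most preferred successors, the distribution is supported on that set.
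\end{description}
A move by a single faction, with ties broken in a fixed order, satisfies both. So does a vote between two motions under any quota from $1$ to $n$, when factions vote as if pivotal. So does a simultaneous-move game, provided that its equilibrium is selected in a way that satisfies the two conditions. Combining positions gives deadlines, minimum delays, cloture, gatekeeping, random proposers, motions to reconsider, and votes on which procedure to use.

Three procedures will serve as examples. Under \emph{repeated voting} there is one ballot at each date, up to the deadline $T$. In the other two, the committee chooses at each date $t<T$ between adjourning and holding a \emph{final ballot}, whose failure ends the game, and at date $T$ it holds the final ballot. Under a \emph{chair}, one fixed faction makes these choices. Under \emph{calling the question}, the final ballot is held as soon as some faction weakly prefers it to adjourning.

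\paragraph{Behaviour.}

At a ballot, each faction votes as if it were pivotal, and votes against when indifferent. The equilibrium is then determined by backward induction. Let $V(h,x)$ be the vector of continuation payoffs at a history $h$ and a position $x$ of the same date, discounted to that date. It is zero at an end. At a choice or a lottery, it is the average of $V(h,y)$ over the selected successors $y$. At an adjournment with successor $y$, it is $\delta\sum_{h'}\mu(h'|h)V(h',y)$. At a ballot with successor $y$,
\[
V(h,x)=\begin{cases}
u(h) & \text{if }u_i(h)>V_i(h,y)\text{ for all }i,\\
V(h,y) & \text{otherwise.}
\end{cases}
\]
Let $P$ be the probability that the cheap version is approved. Let $U_i$ be faction $i$'s expected payoff from it at the drafting stage, before the first signal. Write $P^{\eps}$ and $U_i^{\eps}$ for the wasteful version.

\section{Results\label{sec:results}}

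\subsection{Equilibrium}

A \emph{plan} specifies, for every history, which successor is selected at each choice and whether each ballot succeeds, with success allowed only at consensual histories. Faction $i$'s \emph{ideal payoff} $I_i$ is its highest expected payoff over all plans, and $I_i^{\eps}$ is the same quantity for the wasteful version. Equilibrium and ideal payoffs are related as follows:

\begin{lem}
\label{lem:basic}In every procedure, and starting from any history and position:
\begin{enumerate}
\item[(i)] Approval occurs only at consensual histories. Moreover, $0\leq U_i\leq I_i$ and $I_i^{\eps}\leq I_i$.
\item[(ii)] Multiplying $u_i$ at all histories by a positive constant multiplies $V_i$ by that constant and leaves play unchanged.
\item[(iii)] If there are a function $g$ and constants $\lambda_i>0$ with $u_i(h)=\lambda_ig(h)$ for all $i$ and all consensual $h$, then $U_i=I_i$ for all $i$.
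\end{enumerate}
\end{lem}

Equation (\ref{eq:martingale}) seems to limit how payoffs at different dates can be related. It does not, because the factions disregard histories at which the project will be vetoed. Call a history a \emph{deadlock} if all later signals are uninformative and at most one faction has a positive payoff. After a deadlock, neither version is approved.

\begin{lem}
\label{lem:complete}Suppose that arbitrary payoff vectors have been assigned to a history $h$ of date $t<T$ and to some of its successors (possibly none), whose conditional probabilities sum to less than one. Then the remaining probability can be assigned to deadlocks so that (\ref{eq:martingale}) holds at $h$.
\end{lem}

\subsection{Waste and approval chance}

How much discretion over timing does a procedure give? A \emph{schedule} selects a successor at each choice and declares each ballot successful or not, without reference to signals or payoffs. It induces a vector $q=(q_1,\dots,q_T)$, where $q_t$ is the probability of approval at date $t$. Let $Q$ be the finite set of these vectors, and let
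\[
\pi_t:=\max_{q\in Q}q_t.
\]
The procedure is \emph{rigid} if $(\pi_1,\dots,\pi_T)\in Q$. In a rigid procedure, making the most of one date never requires giving up another. A procedure without lotteries is rigid exactly when all its ballots have the same date. Rigidity turns out to be necessary and sufficient for the approval chance to respect the ranking of costs:

\begin{thm}
\label{thm:approval}Consider any procedure.
\begin{enumerate}
\item[(i)] If it is rigid, every project is approved with probability
\[
\sum_{t}\pi_t\Pr(\text{the history of date $t$ is consensual}),
\]
and so $P^{\eps}\leq P$.
\item[(ii)] If it is not rigid, some project has $P^{\eps}>P$.
\item[(iii)] If it has no lotteries and has ballots on at least two dates, then for every $\eta>0$ some project has $P^{\eps}=1$ and $P<\eta$.
\end{enumerate}
\end{thm}

By part (i), a rigid procedure acts like a single vote that is held at date $t$ with probability $\pi_t$.

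The idea behind part (ii) is that a cheap project can give everyone a long shot. With a small probability, later news will make one faction a large winner and leave the others just willing to go along. Nobody knows who the winner would be, so all factions want to wait for this news, and any rule that satisfies agreement lets them. The overrun turns the barely willing factions into opponents. The long shot disappears, and all factions want to approve early.

\subsection{Waste and payoffs}

In the construction just described, the factions still prefer the cheap version. To see when they do not, define faction $i$'s \emph{guarantee} by
\[
\gamma_i:=\inf\left\{ U_i/I_i:\ \text{projects with }I_i>0\right\} \in[0,1].
\]
This number depends only on the procedure, and its definition does not involve overruns. Faction $i$ \emph{dictates the timing} if $\gamma_i=1$, that is, if it obtains its ideal payoff from every project. The main result is that the guarantees determine the possible effects of waste on payoffs:

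\begin{thm}
\label{thm:payoffs}Consider any procedure.
\begin{enumerate}
\item[(i)] Every project satisfies $U_i\geq\gamma_iU_i^{\eps}$ for all $i$.
\item[(ii)] If $v,v'\in\mathbb{R}^n$ satisfy $v'_i>0$ and $v_i>\gamma_iv'_i$ for all $i$, then some project has $U=v$ and $U^{\eps}=v'$.
\end{enumerate}
\end{thm}

Part (i) is immediate from Lemma \ref{lem:basic}. The substance is part (ii). Start with a project in which faction $i$ gets little more than its guaranteed share. We know nothing about why this happens, since the procedure is arbitrary. The proof builds a new project whose cheap version is played exactly like the original, while its wasteful version is played as faction $i$ would wish.

To do so, it moves the other factions' reasons for disagreeing with $i$ into side branches of the signal process. Each side branch is a rescaled copy of a continuation of the original project, so by scale invariance it is played in the same way. Faction $i$ has a very small stake in these branches. At the low cost they are viable, and they reproduce the original conflict at every position of the procedure. At the high cost faction $i$ vetoes them, and on the remaining histories everybody's payoff is proportional to that of $i$. Faction $i$ then obtains its ideal payoff.

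The veil of ignorance turns this gain for one faction into a gain for all. Let the first signal determine which faction plays the role of $i$, and let that faction's stake be large. Beforehand, every faction cares mostly about the case in which it is the one selected. This yields the impossibility result:

\begin{cor}
\label{cor:dictator}For $\rho>0$, some project has $U_i^{\eps}>\rho U_i$ for all $i$ if and only if $\rho\max_i\gamma_i<1$. In particular, either one faction dictates the timing, or there is a project whose wasteful version all factions strictly prefer, but not both.
\end{cor}

The two reversals can also occur together, with the first in nearly its most extreme form:

\begin{cor}
\label{cor:both}Suppose that the procedure has no lotteries, has ballots on at least two dates, and has no faction that dictates the timing. For every $\eta\in(0,1)$, some project has $P<\eta$, $P^{\eps}>1-\eta$, and $U_i^{\eps}>U_i$ for all $i$.
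\end{cor}

\subsection{Deadlines, chairs, and impartial procedures}

By Corollary \ref{cor:dictator}, a procedure's exposure to waste is measured by $1/\max_i\gamma_i$. Call a procedure \emph{fully flexible} if $\pi_t=1$ for every $t$, and \emph{impartial} if all factions have the same guarantee.

\begin{prop}
\label{prop:examples}Let $T\geq2$.
\begin{enumerate}
\item[(i)] Under repeated voting, $\gamma_i=0$ for all $i$.
\item[(ii)] A chair dictates the timing.
\item[(iii)] The largest guarantee that a fully flexible and impartial procedure can provide is $1/\min\{n,T\}$. When $n\leq T$, it is attained by drawing the chair uniformly at random at the start.
\end{enumerate}
\end{prop}

Under repeated voting, then, any positive payoffs from the cheap version are compatible with any positive payoffs from the wasteful version. Moving the deadline does not change this as long as two dates remain.

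\subsection{Distributive projects and calling the question}

Theorems \ref{thm:approval} and \ref{thm:payoffs} use projects with very unequal stakes and an uncertain total surplus. Under repeated voting, neither feature is needed. Consider the payoffs of \citet{ginzburg2024}, extended to $n$ factions. In a \emph{one-winner project}, exactly one faction receives a benefit of $1$ and the others receive nothing. The surplus $S=1-nc$ is known, and signals concern only the identity of the winner.

\begin{prop}
\label{prop:onewinner}Consider repeated voting with $T\geq2$ and $\delta=1$. Fix $c>0$ with $n\eps<S$, and let $\rho>0$. Some one-winner project with cost $c$ has $U_i^{\eps}>\rho U_i$ for all $i$ if and only if
\[
\rho<\frac{S-n\eps}{\eps}.
\]
In particular, all factions can strictly prefer the wasteful version if and only if the wasted share of the surplus, $n\eps/S$, is below $n/(n+1)$.
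\end{prop}

For such projects, however, there is a remedy that treats the factions symmetrically and requires no knowledge of the signal process:

\begin{prop}
\label{prop:call}Suppose that some non-zero weights $w\geq0$ satisfy $w\cdot u(h)\geq0$ at all histories. Under calling the question, the cheap version is approved at the first consensual history. No procedure, applied to either version, gives a higher probability of approval or a higher $w$-weighted sum of payoffs. In particular, neither reversal occurs under calling the question.
\end{prop}

With a non-negative surplus, delay cannot raise the weighted sum of payoffs. Whenever all factions would accept the project, at least one of them therefore weakly prefers it to waiting. Calling the question lets this faction end the delay, whereas repeated voting lets any faction prolong it. By Theorem \ref{thm:approval}, the remedy does not extend to all projects when $T\geq2$.

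\subsection{The role of unanimous ratification}

Suppose now that each ballot has its own non-empty collection of winning coalitions, closed under adding members. The project is approved if the factions that strictly prefer approval to continuing form a winning coalition. Call a project \emph{clear-cut} if, in each version, every history either is consensual or gives a positive payoff to at most one faction.

\begin{prop}
\label{prop:quota}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that every winning coalition has at least two members. Then Theorems \ref{thm:approval} and \ref{thm:payoffs} and Corollaries \ref{cor:dictator} and \ref{cor:both} hold when attention is restricted to clear-cut projects throughout, including in the definition of $\gamma_i$.
\item[(ii)] Under repeated voting in which any single faction can approve, $P^{\eps}\leq P$ for every project.
\end{enumerate}
\end{prop}

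Thus the reversals also arise under majority rule, and they do so in projects where no majority ever imposes an expected loss on a minority. Under repeated voting with $T\geq2$ and a fixed quota, an overrun can raise the approval chance if and only if the quota is at least two.

\section{Discussion and Conclusions}

The success of costlier projects is not a peculiarity of one voting rule or one news process. Among the procedures studied here, it can be ruled out only by removing the committee's discretion over timing. Unanimous support for waste can be ruled out only if whatever discretion exists always serves the same faction.

These are statements about an unrestricted class of projects. They show what a standing rule can promise, and do not say how often the reversals arise. They also rely on the absence of side payments and of contracts contingent on the signals. A committee that could commit to a Pareto efficient plan at the drafting stage would never unanimously prefer waste, since every plan for the wasteful version is available for the cheap one. Waste is valuable as a substitute for such a contract.

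Two questions remain open. One is the extension to infinite horizons, where backward induction no longer selects an equilibrium. The other is to describe all procedures that avoid the reversals for one-winner projects, of which Proposition \ref{prop:call} provides one.

\section*{Appendix}

Throughout, $e_i$ is the $i$th unit vector and $\mathbf{1}$ is the vector of ones. One observation is used repeatedly. Along a fixed sequence of signals, equilibrium play is a randomisation over schedules, because the random selection at every choice can be drawn in advance. Hence the vector of probabilities of approval at each date, conditional on that sequence, lies in the convex hull of $Q$.

\paragraph{Proof of Lemma \ref{lem:basic}.}

(i) By backward induction $V\geq0$: the recursion takes non-negative combinations of continuation payoffs, and a successful ballot only raises them. A successful ballot thus has $u_i(h)>V_i(h,y)\geq0$ for all $i$, so $h$ is consensual. Equilibrium play is therefore a randomisation over plans, which gives $U_i\leq I_i$. A plan for the wasteful version is also a plan for the cheap version, where it pays weakly more. Hence $I_i^{\eps}\leq I_i$.

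(ii) This follows by backward induction. Comparisons at ballots are unchanged, and distributions at choices are unchanged by scale invariance.

(iii) Let $G(h,x)$ be the highest expected discounted value of $g$ over plans starting from $(h,x)$. I show by backward induction that $V_i=\lambda_iG$ for all $i$. This is clear at ends, lotteries and adjournments. At a choice, every faction's most preferred successors are those that maximise $G(h,y)$, and by agreement one of them is selected. At a ballot with $h$ consensual, all factions vote for the project exactly when $g(h)>G(h,y)$, so $V_i(h,x)=\lambda_i\max\{g(h),G(h,y)\}$. At any other history the ballot fails, both in equilibrium and in every plan.\qed

\paragraph{Proof of Lemma \ref{lem:complete}.}

Let $r>0$ be the remaining probability, and let $d=u(h)-\sum\mu(h'|h)u(h')$, where the sum is over the successors already specified. Add $n$ successors, each with conditional probability $r/n$. Give the $k$th the payoff vector $d/r+L(ne_k-\mathbf{1})$, and let all later signals be uninformative. These vectors average to $d/r$, so (\ref{eq:martingale}) holds. For large $L$, every coordinate of the $k$th vector other than the $k$th is negative.\qed

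\paragraph{Proof of Theorem \ref{thm:approval}.}

For a position $x$, let $\pi(x)$ be the vector $\pi$ of the procedure that starts at $x$, and call $x$ rigid if that procedure is rigid.

\subparagraph{Part (i).}

I show the following by backward induction. Starting from a rigid position $x$ and any history, the equilibrium approves at each consensual history of date $t$ with probability $\pi_t(x)$, conditional on that history occurring.

At an end there is nothing to prove. If a rigid $x$ is an adjournment or a lottery, all its successors are rigid and $\pi(x)$ is the corresponding average of their vectors, so the claim follows.

Let $x$ be a rigid ballot of date $t$. Then $\pi_t(x)=1$, so rigidity implies that no later approval is possible. At a consensual history $h$, a failed ballot therefore yields $a\,u(h)$, where $a$ is the probability of approval at a subsequent ballot of the same date. If $a<1$, the ballot at $x$ succeeds. In either case, approval at $h$ has probability one.

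Let $x$ be a rigid choice. Then some successor $y^{*}$ is rigid and has $\pi(y^{*})=\pi(x)$, and the claim holds from $y^{*}$. From any other successor $y$, the conditional probability of approval at a consensual history of date $t$ is at most $\pi_t(y)\leq\pi_t(x)$. If it equals $\pi_t(x)$ at all such histories, all factions are indifferent between $y$ and $y^{*}$. Otherwise all strictly prefer $y^{*}$, since all payoffs at consensual histories are positive. The factions thus have the same set of most preferred successors, and agreement gives the claim.

Applying the claim at the root gives the formula. A history that is consensual in the wasteful version is consensual in the cheap version, so $P^{\eps}\leq P$.

\subparagraph{Part (ii).}

Let $t$ be the first date such that no $q\in Q$ has $q_s=\pi_s$ for all $s\leq t$. Then $t\geq2$. As $Q$ is finite, there is $\Delta>0$ such that
\begin{equation}
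q\in Q\text{ and }q_t=\pi_t\quad\text{imply}\quad\sum_{s<t}q_s\leq\sum_{s<t}\pi_s-\Delta.\label{eq:gap}
\end{equation}

Take $\zeta\in(0,\min\{\Delta,1\})$ and $B>\eps$. Let signals before date $t$ be uninformative, with every faction's payoff equal to $2\eps$. At date $t$ there are histories $h^1,\dots,h^n$, each of probability $\zeta/n$. At $h^k$, faction $k$ has payoff $B$ and every other faction has payoff $\eps/2$. Complete the project by Lemma \ref{lem:complete}, so that all other histories of date $t$, and all successors of each $h^k$, are deadlocks.

In the wasteful version, only the histories before date $t$ are consensual, and there all payoffs equal $\eps$. By Lemma \ref{lem:basic}(iii), the equilibrium maximises $\sum_{s<t}\delta^{s-1}q_s$. By the choice of $t$, this requires $q_s=\pi_s$ for all $s<t$. Hence $P^{\eps}=\sum_{s<t}\pi_s$.

In the cheap version each $h^k$ is consensual as well, and no later history is. Starting from $h^k$ and a position $x$ of date $t$, Lemma \ref{lem:basic}(iii) shows that the project is approved with probability $\pi_t(x)$, which does not depend on $k$. An adjournment to $x$ is therefore worth $\delta\pi_t(x)H$ to every faction, where
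\[
H=\frac{\zeta}{n}\left[B+(n-1)\frac{\eps}{2}\right].
\]
The induction in the proof of Lemma \ref{lem:basic}(iii) now shows that all factions have the same payoff at all earlier positions, and that the equilibrium maximises it. Let $q$ be the vector of approval probabilities along a sequence of signals through $h^1$. The common payoff is
\[
2\eps\sum_{s<t}\delta^{s-1}q_s+\delta^{t-1}Hq_t,
\]
so $q$ is an average of maximisers of this expression in $Q$. For large $B$, all these maximisers have $t$th coordinate $\pi_t$. By (\ref{eq:gap}),
\[
P=\sum_{s<t}q_s+\zeta q_t\leq P^{\eps}-\Delta+\zeta<P^{\eps}.
\]

\subparagraph{Part (iii).}

Without lotteries, $Q$ consists of the zero vector and the unit vectors of the dates that have a ballot. The date $t$ in part (ii) is the second such date, $\sum_{s<t}\pi_s=1$, and we can take $\Delta=1$. Then $P^{\eps}=1$ and $P\leq\zeta$, where $\zeta$ can be chosen below $\eta$.\qed

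\paragraph{Proof of Theorem \ref{thm:payoffs}.}

By Lemma \ref{lem:basic}(i), $U_i\geq\gamma_iI_i\geq\gamma_iI_i^{\eps}\geq\gamma_iU_i^{\eps}$, which is part (i).

For part (ii), Lemma \ref{lem:basic}(ii) allows us to choose units so that $\eps=1$. Let $A\subseteq\mathbb{R}^{2n}$ be the set of pairs $(U,U^{\eps})$ generated by projects. Fix a faction $i$ and a project, called the original, with payoffs $u$, continuation payoffs $V$, and values $U_i$ and $I_i>0$. Steps 1 to 3 construct, for every large $K$, a new project whose payoffs satisfy
\begin{equation}
(\hat{U},\hat{U}^{\eps})=K\,(U_ie_i,\ I_ie_i)+O(1),\label{eq:direction}
\end{equation}
where $O(1)$ denotes a term that stays bounded as $K\to\infty$.

\subparagraph{Step 1: the construction.}

Choose $0<\underline{k}\leq1\leq\overline{k}$ such that $\underline{k}\leq1/u_j(h)$ and $2/u_j(h)\leq\overline{k}$ for all $j$ and all consensual $h$. Choose $\sigma\in(0,\underline{k}]$ such that $\sigma u_j(h)<1$ for all $j$ and all $h$. Set
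\[
\alpha=\frac{\underline{k}}{2\overline{k}},\qquad\beta=\frac{1}{2n},\qquad\sigma'=\frac{(n-1)\beta\sigma}{1-\alpha}.
\]
None of these constants depends on $K$, and $\alpha+(n-1)\beta<1$.

For an original history $h$ of date $t$, define
\[
k_i(h)=K\alpha^{1-t}+\sigma',\qquad g(h)=k_i(h)u_i(h)-1.
\]
Let $K$ be large enough that $g(h)>0$ at all consensual $h$. Choose $\xi>0$, which may depend on $K$, so that $\xi g(h)\leq1$ at all consensual $h$. For $j\neq i$, define
\[
k_j(h)=\begin{cases}
\dfrac{1+\xi g(h)}{u_j(h)} & \text{if $h$ is consensual,}\\[2mm]
1 & \text{otherwise.}
\end{cases}
\]
Then $\underline{k}\leq k_j(h)\leq\overline{k}$ for $j\neq i$. For each successor $h'$ of $h$ and each faction $\ell\neq i$, define
\[
\lambda_j^{\ell}(h')=\sigma\ \text{ for }j\neq\ell,\qquad\lambda_{\ell}^{\ell}(h')=\frac{k_{\ell}(h)-\alpha k_{\ell}(h')}{\beta}-(n-2)\sigma.
\]
These multipliers are positive, because the fraction is at least $(\underline{k}-\alpha\overline{k})/\beta=n\underline{k}\geq n\sigma$. They satisfy
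\begin{equation}
\alpha k_j(h')+\beta\sum_{\ell\neq i}\lambda_j^{\ell}(h')=k_j(h)\qquad\text{for every faction }j.\label{eq:balance}
\end{equation}
For $j\neq i$, this is the definition of $\lambda_j^j(h')$. For $j=i$, the left-hand side equals $K\alpha^{1-t}+\alpha\sigma'+(n-1)\beta\sigma=K\alpha^{1-t}+\sigma'$.

The new project has a \emph{main history} $[h]$ for each original history $h$, at which faction $j$'s payoff is $k_j(h)u_j(h)$. The histories of date $1$ are the main ones, with the original probabilities. For each successor $h'$ of $h$, the history $[h]$ is followed by:
\begin{itemize}
\item the main history $[h']$, with conditional probability $\alpha\mu(h'|h)$;
\item for each $\ell\neq i$, a \emph{side branch}, with conditional probability $\beta\mu(h'|h)$. It is a copy of the original project from $h'$ onwards, in which all payoffs of faction $j$ are multiplied by $\lambda_j^{\ell}(h')$.
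\end{itemize}
By Lemma \ref{lem:complete}, the remaining probability can be assigned to deadlocks so that (\ref{eq:martingale}) holds at $[h]$. Within side branches, (\ref{eq:martingale}) is inherited from the original.

\subparagraph{Step 2: the cheap version.}

I claim that continuation payoffs in the new project satisfy
\begin{equation}
\hat{V}_j([h],x)=k_j(h)V_j(h,x)\label{eq:same}
\end{equation}
for all $j$, $h$, and positions $x$ of the same date as $h$. Use backward induction on $x$. Ends and lotteries are immediate. At a choice, each faction's payoffs from the successors are its original ones times the positive constant $k_j(h)$, so by scale invariance the rule selects the same distribution. At a ballot, the payoffs from approval and from continuing are multiplied by the same constant, so every vote is unchanged. At an adjournment with successor $y$, deadlocks contribute zero, and Lemma \ref{lem:basic}(ii) gives the value of each side branch. Thus
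\begin{align*}
\hat{V}_j([h],x) & =\delta\sum_{h'}\mu(h'|h)\Big[\alpha k_j(h')+\beta\sum_{\ell\neq i}\lambda_j^{\ell}(h')\Big]V_j(h',y)\\
 & =k_j(h)\,\delta\sum_{h'}\mu(h'|h)V_j(h',y)=k_j(h)V_j(h,x),
\end{align*}
by (\ref{eq:balance}). This proves (\ref{eq:same}). At the root it gives $\hat{U}_i=(K+\sigma')U_i$, and $0\leq\hat{U}_j\leq\overline{k}U_j$ for $j\neq i$.

\subparagraph{Step 3: the wasteful version.}

Now all payoffs are lower by $1$. Throughout a side branch with index $\ell$, every faction other than $\ell$ has a negative payoff, by the choice of $\sigma$. No history of a side branch is therefore consensual. If $h$ is not consensual in the original, neither is $[h]$. If $h$ is consensual, the payoff at $[h]$ is $g(h)>0$ for faction $i$ and $\xi g(h)\in(0,1]$ for each other faction. Hence $0\leq\hat{U}_j^{\eps}\leq1$ for $j\neq i$, and by Lemma \ref{lem:basic}(iii) faction $i$ obtains its ideal payoff.

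All predecessors of a main history are main. A plan for the wasteful version, restricted to main histories, is thus the same thing as a plan for the original. Suppose that such a plan approves at $h$ with conditional probability $a(h)$, and write $t$ for the date of $h$. Since $[h]$ has probability $\alpha^{t-1}\mu(h)$, faction $i$ obtains
\begin{multline*}
\sum_{h}\delta^{t-1}\alpha^{t-1}\mu(h)a(h)g(h)\\
=K\sum_{h}\delta^{t-1}\mu(h)a(h)u_i(h)+\sum_{h}(\delta\alpha)^{t-1}\mu(h)a(h)\left[\sigma'u_i(h)-1\right].
\end{multline*}
The first sum on the right is the plan's payoff in the original. The second is at most $1+\sigma'\max_h|u_i(h)|$ in absolute value, because $\sum_h\mu(h)a(h)\leq1$. Maximising over plans gives $\hat{U}_i^{\eps}=KI_i+O(1)$. Together with Step 2, this proves (\ref{eq:direction}).

\subparagraph{Step 4: combining projects.}

The set $A$ contains the origin, generated by a project with no consensual history. It is also convex. Indeed, two projects can be mixed by letting the first signal announce which of them applies, together with that project's own first signal. Play after each announcement is the same as in the corresponding project.

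Suppose that $A$ contains points $Kz+O(1)$ for all large $K$. For any $\theta>0$, multiplying them by $\theta/K\leq1$ gives points of $A$ that converge to $\theta z$. So the closure $\bar{A}$ contains the ray through $z$. By (\ref{eq:direction}), $\bar{A}$ contains the ray through $((U_i/I_i)e_i,e_i)$ for every original project with $I_i>0$. Being closed, it contains the ray through $(\gamma_ie_i,e_i)$.

It also contains the ray through $(e_i,0)$. To see this, take uninformative signals, a payoff of $K$ for faction $i$, and a payoff of $1/2$ for the others. The wasteful version is never approved. In the cheap version, Lemma \ref{lem:basic}(iii) gives faction $i$ the payoff $K\max_{q\in Q}\sum_t\delta^{t-1}q_t$, while the others get at most $1/2$. The maximum is positive because the procedure has a ballot.

As $\bar{A}$ is convex, it contains the cone generated by these $2n$ rays, which is
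\[
\left\{ (v,v'):\ v'_i\geq0\text{ and }v_i\geq\gamma_iv'_i\text{ for all }i\right\} .
\]
The pairs in part (ii) are interior points of this cone, and hence of $\bar{A}$. A convex subset of a Euclidean space has the same interior as its closure \citep[Theorem 6.3]{rockafellar1970}, so these pairs belong to $A$.\qed

\paragraph{Proof of Corollary \ref{cor:dictator}.}

If $U_i^{\eps}>\rho U_i$, then $U_i^{\eps}>0$ and $U_i^{\eps}>\rho\gamma_iU_i^{\eps}$, so $\rho\gamma_i<1$. Conversely, if $\rho\gamma_i<1$ for all $i$, apply Theorem \ref{thm:payoffs}(ii) with $v'_i=1$ and $v_i\in(\gamma_i,1/\rho)$. The last statement is the case $\rho=1$.\qed

\paragraph{Proof of Corollary \ref{cor:both}.}

By Theorem \ref{thm:approval}(iii), there is a project with $P^{\eps}=1$ and $P<\eta/2$. Pick $\theta\in(\max_i\gamma_i,1)$. By Theorem \ref{thm:payoffs}(ii), for any $L>0$ there is a second project with $U=\theta L\mathbf{1}$ and $U^{\eps}=L\mathbf{1}$. Mix the two with probabilities $1-\eta/2$ and $\eta/2$. The approval probabilities are as required, and for large $L$ every faction strictly prefers the wasteful version.\qed

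\paragraph{Proof of Proposition \ref{prop:examples}.}

(i) Take a single history of date $1$, where all payoffs equal $1$. With probability $1/2$ it is followed by a history where faction $i$ has payoff $\zeta>0$ and the others have payoff $3/\delta$. Complete the project with deadlocks. If the ballot of date $1$ fails, the project is approved at this second history. The other factions expect $3/2>1$ from waiting, so the ballot of date $1$ does fail. Thus $U_i=\delta\zeta/2$ while $I_i\geq1$, and $\zeta$ is arbitrary.

(ii) A final ballot succeeds exactly at consensual histories. The chair's backward induction is therefore the dynamic programme that defines its ideal payoff.

(iii) Let $m=\min\{n,T\}$. I first show that in a fully flexible procedure the guarantees of any $m$ factions sum to at most one. Label these factions $1,\dots,m$. Take a path of histories $h_1,\dots,h_m$, where $h_t$ has date $t$ and probability $2^{1-t}$. At $h_t$, faction $t$ has payoff $L>1$ and all others have payoff $1$. Complete the project with deadlocks, and let $q_t$ be the equilibrium probability of approval at $h_t$ conditional on $h_t$. Then $\sum_{t\leq m}q_t\leq1$. Since $\pi_t=1$, faction $t$ has $I_t\geq L(\delta/2)^{t-1}$, while $U_t\leq L(\delta/2)^{t-1}q_t+1$. Hence $\gamma_t\leq q_t+(2/\delta)^{t-1}/L$. Summing and letting $L\to\infty$ proves the bound. In particular, a common guarantee is at most $1/m$.

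It remains to find a fully flexible procedure with $\gamma_i\geq1/m$ for all $i$, since the bound then forces equality. If $n\leq T$, draw the chair uniformly. Each faction obtains its ideal payoff when it is drawn, and a non-negative payoff otherwise.

If $T<n$, begin with a choice among $T+1$ options: a final ballot at date $t$, for each $t$, and a default in which that date is drawn uniformly. If all factions have the same set of most preferred options, the rule selects the first of them. Otherwise it selects the default. This rule satisfies both conditions, and the procedure is fully flexible. Each faction gets at least its payoff from the default, which is
\[
\frac{1}{T}\sum_{t}\ \sum_{h\text{ consensual of date }t}\delta^{t-1}\mu(h)u_i(h)\geq\frac{I_i}{T}.
\]
This completes the proof.\qed

\paragraph{Proof of Proposition \ref{prop:onewinner}.}

For necessity, consider a history $h$ at which the wasteful version is approved. There $u_i(h)>\eps$ for all $i$. If the cheap version is approved at or before $h$, total payoffs are $S>\eps$. If it is not, some faction has rejected it at $h$, and this faction's continuation payoff is at least $u_i(h)>\eps$. The other continuation payoffs are non-negative. Hence $\sum_iU_i\geq\eps P^{\eps}$, while $\sum_iU_i^{\eps}=(S-n\eps)P^{\eps}$. If $U_i^{\eps}>\rho U_i$ for all $i$, it follows that $P^{\eps}>0$ and $S-n\eps>\rho\eps$.

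For sufficiency, describe histories by the belief about the winner, so that faction $j$'s payoff at belief $p$ is $p_j-c$. Any beliefs that average to the preceding belief are generated by some signal. Take a small $\zeta>0$ and a uniform prior. The first signal selects a faction $k$ uniformly and leads to the belief
\[
p_k=c+\eps+\zeta,\qquad p_j=c+\frac{S-\eps-\zeta}{n-1}>c+\eps\quad\text{for }j\neq k.
\]
With probability $z=(\eps+2\zeta)/(S-(n-1)\zeta)\in(0,1)$, the second signal leads to
\[
p'_k=c+S-(n-1)\zeta,\qquad p'_j=c+\zeta\quad\text{for }j\neq k.
\]
Otherwise it leads to $p''=(p-zp')/(1-z)$. This is a probability vector for small $\zeta$, since $p_j>p'_j$ for $j\neq k$ and $p''_k=c-\zeta/(1-z)$. Later signals are uninformative.

In the cheap version, $p'$ is consensual and $p''$ is not. At date $1$, faction $k$ expects $\eps+2\zeta$ from waiting and $\eps+\zeta$ from approval, so it votes against. The project is approved with probability $z$, and by symmetry $U_i=zS/n$. In the wasteful version with $\zeta<\eps$, the belief $p$ is consensual but neither $p'$ nor $p''$ is. The project is approved at date $1$, and $U_i^{\eps}=(S-n\eps)/n$. As $\zeta\to0$, we have $zS\to\eps$, so $U_i^{\eps}/U_i\to(S-n\eps)/\eps$.

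Finally, $(S-n\eps)/\eps>1$ is equivalent to $n\eps/S<n/(n+1)$.\qed

\paragraph{Proof of Proposition \ref{prop:call}.}

Let $h_t$ be the random history of date $t$. By (\ref{eq:martingale}), the process $\delta^{t-1}w\cdot u(h_t)$ is a non-negative supermartingale. By optional stopping, any way of continuing from a history $h$, including one that sometimes never approves, has a $w$-weighted value of at most $w\cdot u(h)$.

I show by backward induction that, from any date onwards, approval occurs at the first consensual history. This is clear at date $T$. Take an earlier history $h$, and let $C$ be the vector of payoffs from adjourning. If $h$ is consensual, the final ballot yields $u(h)$. Since $w\cdot C\leq w\cdot u(h)$, some faction has $C_i\leq u_i(h)$, so the ballot is held and succeeds. If $h$ is not consensual, the final ballot yields zero. If a consensual history can still occur, the induction hypothesis gives $C_i>0$ for all $i$, so the committee adjourns. If none can occur, there is nothing to prove.

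By Lemma \ref{lem:basic}(i), no procedure approves either version before the first history that is consensual in the cheap version. This gives the claim about probabilities. The claim about payoffs follows by applying the first paragraph at that history, and noting that the overrun only lowers the payoff from any given approval.\qed

\paragraph{Proof of Proposition \ref{prop:quota}.}

(i) Take either version of a clear-cut project, and suppose inductively that continuation payoffs are non-negative. At a history that is not consensual, at most one faction strictly prefers approval, so the ballot fails. Hence payoffs remain non-negative and Lemma \ref{lem:basic}(i) holds. Beyond this, the proofs of Lemma \ref{lem:basic} and of the two theorems use only two properties of ballots. The result depends only on the set of factions that strictly prefer approval, and it follows their wishes when they all vote alike. Both properties still hold.

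It remains to check that the projects constructed in those proofs are clear-cut. At a deadlock at most one faction has a positive payoff. In the proof of Theorem \ref{thm:approval}, the histories before date $t$ are consensual in both versions, and $h^k$ is consensual in the cheap version and benefits only faction $k$ in the wasteful one. In Step 1 of the proof of Theorem \ref{thm:payoffs}, take a clear-cut original. In the cheap version of the new project, main histories and side branches have the original signs. In the wasteful version, a side branch with index $\ell$ benefits at most faction $\ell$, consensual main histories stay consensual, and the other main histories benefit at most one faction. In Step 4, the origin is generated by a project with negative payoffs for all, the project with payoffs $K$ and $1/2$ is clear-cut, and so is any mixture of clear-cut projects. The corollaries follow as before.

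(ii) Let $D(h)$ be $u(h)$ minus the vector of payoffs from a failed ballot at $h$. The ballot fails exactly when $D(h)\leq0$ in every coordinate. Let $R(h)=D(h)$ in that case, and $R(h)=0$ otherwise. The vector of payoffs at the ballot is then $u(h)-R(h)$. So $D(h)=u(h)$ at date $T$, and by (\ref{eq:martingale}), at earlier dates
\[
D(h)=(1-\delta)u(h)+\delta\sum_{h'}\mu(h'|h)R(h').
\]
Define $D^{\eps}$ and $R^{\eps}$ in the same way for the wasteful version. If $D^{\eps}(h)\leq D(h)$, then $R^{\eps}(h)\leq R(h)$: either $D(h)\leq0$ and both ballots fail, or $R(h)=0\geq R^{\eps}(h)$. Backward induction therefore gives $D^{\eps}\leq D$ at all histories. Whenever a ballot on the wasteful version would succeed, so would a ballot on the cheap version, and hence $P^{\eps}\leq P$.\qed

\end{document}
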